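# One-sided Calderón–Zygmund estimates and fully nonlinear mean field games without the Cordes condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniformly elliptic and parabolic Hamilton–Jacobi–Bellman equations with continuous coefficients and a right-hand side that is bounded below. We prove a global $W^{2,p}$ estimate, in terms of the $L^p$ norm and the lower bound of the right-hand side, for every $1<p<\infty$ on bounded $C^{1,1}$ domains and for every $1<p\le 2$ on bounded convex domains. Without the lower bound, the estimate fails in general for $p<d$. We then prove the existence of solutions with $W^{2,p}$ value function for stationary and time-dependent fully nonlinear mean field games with nondifferentiable Hamiltonians, in any dimension and with no Cordes condition. The couplings are bounded below, coercive, of power growth, and monotone up to a completely continuous term. They include $m^\kappa$ for all $\kappa>0$ on $C^{1,1}$ domains and all $\kappa\geq1$ on convex domains. The solution is unique for strictly monotone couplings and nondegenerate sources, although each equation of the system can be ill-posed on its own.

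**Keywords.** Mean field games, fully nonlinear equations, Calderón–Zygmund estimates, Cordes condition, partial differential inclusions.

**Mathematics Subject Classification.** 35B65, 35J60, 35K55, 35Q89, 49N80.

## 1. Introduction

### 1.1 Fully nonlinear mean field games with local costs

A mean field game (MFG), in the sense of Lasry & Lions [22] and Huang, Malhamé & Caines [15], couples a Hamilton–Jacobi–Bellman (HJB) equation for a value function $u$ with a Kolmogorov–Fokker–Planck (KFP) equation for a density $m$. When the players choose both volatility and drift, and leave the game on exiting a domain $\Omega\subset\mathbb R^d$, the system is

$$
\begin{aligned}
-\partial_tu+H(z,Du,D^2u)&=F[m],\\
\partial_tm-D^2:(\bar am)+\operatorname{div}(\bar bm)&=G,\\
-(\bar b,\bar a)&\in\partial H(z,Du,D^2u),
\end{aligned}\tag{1.1}
$$

with homogeneous Dirichlet conditions. Here $z=(t,x)$. In the stationary problem, $z=x$ and the time derivatives are omitted. The Hamiltonian

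$$
H(z,\xi,M)=\sup_{\alpha\in\mathcal A}\{-a(z,\alpha):M-b(z,\alpha)\cdot\xi-f(z,\alpha)\}\tag{1.2}
$$

need not be differentiable, so its subdifferential $\partial H$ in $(\xi,M)$ appears in (1.1).

Lacker [20] constructed equilibria with controlled volatility by probabilistic methods. Chowdhury, Jakobsen & Krupski [7] and Ignazio & Ricciardi [17] treat PDE systems whose fully nonlinear part is a function of a single linear operator, such as the Laplacian. Ferreira & Gomes [13, Section 7] discuss weak solutions in the sense of Minty. Andrade & Pimentel [2] allow the full Hessian and a local power coupling, but their existence theorem requires the operator to be bounded below by a positive multiple of $|M|$, which excludes (1.2).

Our starting point is the work of Sales & Smears [28]. For the stationary problem without drift on a convex domain, they show that (1.1) is equivalent to a variational inequality. They prove existence in $H^2\times L^2$ for completely continuous $F$, and uniqueness for strictly monotone $F$. These two results assume the Cordes condition, which for $d\geq3$ confines $a$ to a particular cone around the identity. Complete continuity also excludes local costs such as $F[m]=m^\kappa$.

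For such a cost, the energy identity controls $F[m]$ only in $L^p$ with $p=1+1/\kappa$. The $W^{2,p}$ theory of Caffarelli [5], Escauriaza [11], Wang [30], Winter [31] and Dong, Krylov & Li [10] requires $p>d-\varepsilon$, or $p>d+1-\varepsilon$ in the parabolic case, where $\varepsilon$ depends on the ellipticity constants. A threshold of this kind is unavoidable for general data; see [16] for recent work on its value. Thus even $F[m]=m$ in three dimensions lies outside that theory. The Cordes condition is the usual way to reach $p=2$ [27, 29].

### 1.2 The one-sided estimate and main results

We show that the threshold is caused only by the negative part of the right-hand side. Theorem 3.1 gives a solution of the Dirichlet problem for $-\partial_tu+H(z,Du,D^2u)=g$ that satisfies

$$
\|\partial_tu\|_{L^p}+\|D^2u\|_{L^p}\le C\big(\|g\|_{L^p}+\|g^-\|_{L^\infty}+\|f\|_{L^\infty}\big).\tag{1.3}
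$$

The exponents are those available for the Laplacian: $1<p<\infty$ on $C^{1,1}$ domains, and $1<p\le2$ on convex domains. The dimension and the ellipticity constants are arbitrary.

To our knowledge, (1.3) is new for small $p$ even for constant coefficients in a ball. The closest work below the threshold is that of Dong & Kitano [9], who obtain Hessian estimates for subsolutions, treat data of low integrability on the torus, and identify exponents at which the two-sided estimate fails. There is also a probabilistic analogue of (1.3) in Burkholder's inequalities for nonnegative submartingales [4].

Costs that penalize crowding are bounded below, so (1.3) applies to them. Theorems 3.2 and 3.3 give existence and uniqueness for (1.1) with coercive couplings. They cover the $H^2\times L^2$ setting of [28] with no Cordes condition, and they allow local couplings, drift and time dependence. Coercivity is not needed in [28], but Example 3.6 shows that it cannot simply be omitted here.

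### 1.3 Approach to the analysis

We follow the sharp-function scheme of [10], in which a solution with a small right-hand side is compared with a solution of the homogeneous equation. That comparison is normally made with the Aleksandrov maximum principle, which causes the restriction on $p$.

Our replacement is Lemma 4.2. By convexity, a weak limit $h$ of approximate solutions $v_k$ is a subsolution, and so is its mollification $h_\varepsilon$. By the lower bound on the data, $v_k-h_\varepsilon$ is almost a supersolution of an extremal equation. For supersolutions, smallness in $L^1$ gives both a uniform lower bound and smallness of the Hessian in measure. These two facts show that $h$ is a classical solution and that the Hessians converge strongly.

Sections 2 and 3 state the problem and the results. Section 4 contains the local analysis, Section 5 proves (1.3), and Section 6 treats the MFG system. Appendix A controls a boundary term on convex domains.

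## 2. Notation and formulation of the problem

Let $d\geq2$, and let $X=\Omega$ in the stationary case and $X=(0,T)\times\Omega$ in the time-dependent case. The following assumption is in force throughout.

**Assumption 2.1.** The set $\Omega$ is a bounded domain, and either

- (a) $\partial\Omega$ is $C^{1,1}$ and $1<p<\infty$, or
- (b) $\Omega$ is convex and $1<p\le2$.

The set $\mathcal A$ is a compact metric space, and $a,b,f$ are continuous on $\overline X\times\mathcal A$. The matrix $a$ is symmetric, $\underline\nu I\le a\le\overline\nu I$ with $\underline\nu>0$, and $|b|\le b_0$.

Put $q=p/(p-1)$. We write $\|\cdot\|_p$ for the $L^p$ norm, $(\cdot,\cdot)$ for the integral of a product over $X$, and $L^q_+$ for the nonnegative functions in $L^q(X)$. Let $W_p(X)$ be the space of $v$ with $v,Dv,D^2v,\partial_tv\in L^p(X)$. Let $V_p=V_p(X)$ be the subspace with zero trace on $\partial'X$. Here $\partial'X$ is $\partial\Omega$ in the stationary case, and otherwise the union of the lateral boundary and the face $t=T$.

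### 2.1 The HJB operator

Set $\mathcal H[v]=-\partial_tv+H(z,Dv,D^2v)$, and let $\mathcal H_0$ be the same operator with $f=0$. Let $\mathcal P^+[v]$ and $\mathcal P^-[v]$ be the supremum and infimum of

$$-\partial_tv-\tilde a:D^2v-\tilde b\cdot Dv\qquad\text{over }\ \underline\nu I\le\tilde a\le\overline\nu I,\quad|\tilde b|\le b_0 .$$

Then

$$
\mathcal P^-[v-w]\le\mathcal H[v]-\mathcal H[w]\le\mathcal H_0[v-w]\le\mathcal P^+[v-w],\qquad|\mathcal H[v]-\mathcal H_0[v]|\le\|f\|_\infty.\tag{2.1}
$$

The inequality $\mathcal H[v]\le g$ is equivalent to countably many linear inequalities. It is therefore preserved under weak limits of $v$ in $W_p$ and of $g$ in $L^p$.

### 2.2 Formulations of the problem

Let $G\in V_p^*$ be nonnegative, meaning that $\langle G,v\rangle\geq0$ whenever $v\geq0$. Following [28], a *solution* of (1.1) is a pair $(u,m)\in V_p\times L^q_+$ such that $\mathcal H[u]=F[m]$ a.e. and

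$$
(m,-\partial_tv-\bar a:D^2v-\bar b\cdot Dv)=\langle G,v\rangle\qquad\forall v\in V_p,\tag{2.2}
$$

for some measurable selection $-(\bar b,\bar a)\in\partial H(z,Du,D^2u)$. The corresponding variational inequality is

$$
\langle G,v-u\rangle\le(m,\mathcal H[v]-\mathcal H[u])\qquad\forall v\in V_p.\tag{2.3}
$$

An initial density $0\le m_0\in L^q(\Omega)$ is encoded by $\langle G,v\rangle=\int_\Omega m_0\,v(0,\cdot)$. A terminal cost in $C^2(\overline\Omega)$ that vanishes on $\partial\Omega$ can be subtracted from $u$ and absorbed into $f$.

In the stationary case, we call $G$ *nondegenerate* if $\langle G,\phi\rangle>0$ for some nonnegative $\phi\in C_c^\infty(\Omega)$. In the time-dependent case, we require such a $\phi$ in $C_c^\infty([0,t_0)\times\Omega)$ for every $t_0\in(0,T)$. Any nonzero initial density has this property.

**Assumption 2.2.** The coupling $F:L^q(X)\to L^p(X)$ is the sum of a continuous monotone operator and a completely continuous operator, that is, one mapping weakly convergent sequences to strongly convergent ones. It satisfies $\|F[m]\|_p\le C(1+\|m\|_q^{q-1})$. For every $m\in L^q_+$, the function $F[m]$ is essentially bounded below and

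$$(F[m],m)\geq c\|m\|_q^q-C,$$

with constants $c,C>0$ independent of $m$.

## 3. Main results

### 3.1 The one-sided Calderón–Zygmund estimate

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $g\in L^p(X)$ satisfy $g\geq-K$ for some $K\geq0$. Then the set*

$$S(g)=\{v\in V_p:\mathcal H[v]\le g\ \text{a.e.}\}$$

*has a greatest element $u=U(g)$. It solves $\mathcal H[u]=g$ a.e., and*

$$
\|u\|_{W_p(X)}\le C\big(\|g\|_p+K+\|f\|_\infty\big),\tag{3.1}
$$

*where $C$ depends only on $X,p,a,b$.*

*If $g$ is bounded, then every solution $u\in W_{d+1,\mathrm{loc}}(X)\cap C(\overline X)$ of $\mathcal H[u]=g$ that vanishes on $\partial'X$ also belongs to $V_p$ and satisfies (3.1).*

The proof is given in Section 5.

### 3.2 Existence and uniqueness of a solution

**Theorem 3.2 (Existence).** *Let Assumptions 2.1 and 2.2 hold, and let $G\in V_p^*$ be nonnegative. Then (1.1) has a solution $(u,m)\in V_p\times L^q_+$ with $u=U(F[m])$.*

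**Theorem 3.3 (Uniqueness).** *Assume the hypotheses of Theorem 3.2. If $F$ is strictly monotone on $L^q_+$, then all solutions have the same density. If $G$ is nondegenerate, then every solution satisfies $u=U(F[m])$. Under both conditions the solution is unique.*

Both theorems are proved in Section 6. The choice $F[m]=(m^+)^\kappa$ gives the following.

**Corollary 3.4.** *Let the coefficients be as in Assumption 2.1. Let $\Omega$ be a bounded $C^{1,1}$ domain and $\kappa>0$, or a bounded convex domain and $\kappa\geq1$. Let the initial density, or the source in the stationary case, be a nonzero nonnegative function in $L^{1+\kappa}(\Omega)$. Then (1.1) with $F[m]=m^\kappa$ has exactly one solution in $V_{1+1/\kappa}\times L_+^{1+\kappa}$.*

### 3.3 The role of the hypotheses

Both examples use the classical radial counterexample for nondivergence operators; see [27]. Let $X=B_1$, $\mathcal A=S^{d-1}$, $a(\alpha)=I+\Lambda\,\alpha\otimes\alpha$ and $b=f=0$. Given $1<p<d$, take $\Lambda$ so large that

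$$\gamma=1-\frac{d-1}{1+\Lambda}>0,\qquad p(2-\gamma)<d.$$

Then $v_*=|x|^\gamma-1$ belongs to $V_p$, and $\mathcal H[v_*]=-a(x/|x|):D^2v_*=0$ a.e. In particular, solutions of the HJB equation alone are not unique in $V_p$. Testing with $v_*$ also shows that the KFP equation with coefficient $a(x/|x|)$ and source $G=1$ has no solution in $L^q$.

**Example 3.5 (The lower bound and convexity are needed).** Replace $v_*$ in $B_\varepsilon$ by the radial quadratic that matches it to first order, and call the result $v_\varepsilon\in W^{2,\infty}$. Then $v_\varepsilon\to v_*\neq0$, whereas

$$\mathcal H[v_\varepsilon]=-(d+\Lambda)\gamma\,\varepsilon^{\gamma-2}\mathbf 1_{B_\varepsilon}\to0\quad\text{in }L^p.$$

So $K$ cannot be removed from (3.1). The functions $-v_\varepsilon$ show that (3.1) fails for the concave operator $v\mapsto-\mathcal H[-v]$, even with nonnegative data.

**Example 3.6 (Coercivity cannot be omitted).** Let $u_0=1-|x|^4$ and $g=\mathcal H[u_0]=(4d+8+12\Lambda)|x|^2$. Take $F[m]\equiv g$ and $G=1$, and suppose that $(u,m)$ is a solution. The smooth matrices

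$$a_\delta=I+\Lambda\frac{x\otimes x+\delta I/d}{|x|^2+\delta}$$

lie in the convex hull of $a(\mathcal A)$, and a computation gives $-a_\delta:D^2(u-u_0)\le8\Lambda\delta$. The maximum principle holds in $V_p$ for smooth coefficients, so $u\le u_0+C\delta(1-|x|^2)$. Hence $u\le u_0$. Testing (2.2) with $u_0$ and $u$ gives

$$\int u_0=(m,-\bar a:D^2u_0)\le(m,g)=\int u\le\int u_0 .$$

Equality forces $\bar a=a(x/|x|)$ a.e. on $\{m>0\}$. Testing with $v_*$ then gives $\int v_*=0$, which is false. For $p=2$ and $d\geq3$, this shows that the existence theorem of [28] fails if the Cordes condition is simply deleted.

## 4. Local analysis of equations with one-sided data

Write $Q_r(t,x)=(t,t+r^2)\times B_r(x)$, $Q_r=Q_r(0,0)$ and $Q_r^+=Q_r\cap\{x_d>0\}$. Fix exponents $1<s<p$ and $p_*>\max(p,d+2)$.

In case (a), let $\Omega_k=\Omega$ for all $k$. In case (b), let $\Omega_k\Subset\Omega$ be smooth convex domains increasing to $\Omega$. Define $X_k$ accordingly. All constants below are independent of $k$.

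### 4.1 Known results

We use five standard results. The constants in (T2)–(T4) depend only on $d$, the ellipticity constants and the bound on the drift.

**(T1) Solvability and comparison.** On a bounded $C^{1,1}$ domain, or a cylinder over one, the equation $\mathcal H[u]=g\in L^{p_*}$ with boundary data in $W_{p_*}$ has a unique solution in $W_{p_*}$ [10, Theorems 1.1 and 1.2]. For $v\in W_{d+1,\mathrm{loc}}$ continuous up to the boundary, the Aleksandrov–Krylov–Tso principle [24, Chapter VII] and its elliptic version give

$$\sup v\le\sup_{\partial'}v+C\|(\mathcal P^-[v])^+\|_{d+1}.$$

**(T2) Local maximum principle** [24, Chapter VII]. Let $D\subset B_1$ be open. Let $v\in W_{d+1,\mathrm{loc}}((0,1)\times D)$ satisfy $\mathcal P^-[v]\le K$, and let $v$ be continuous up to $\partial D\cap B_1$ and nonpositive there. Then $v\le C(\|v\|_1+K)$ on the part of $Q_{1/2}$ where it is defined. The choice $D=B_1$ is the interior case.

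**(T3) Estimates for supersolutions.** Let $L=-\partial_t-\tilde a:D^2-\tilde b\cdot D$ be uniformly parabolic with bounded measurable coefficients. There is $\varepsilon_0>0$ such that, if $v\in W_{d+1}(Q_2)$ satisfies $v\geq0$ and $Lv\geq0$, then

$$\big|\{v>\lambda\}\cap Q_1(2,0)\big|+\big|\{Lv>\lambda\}\cap Q_1(2,0)\big|\le C\Big(\lambda^{-1}\inf_{Q_1}v\Big)^{\varepsilon_0}\qquad\forall\lambda>0.$$

The first bound is the weak Harnack inequality [24]. The second is Krylov's parabolic version [19] of an estimate of Evans [12]. It is stated there in terms of the value of $v$ at the vertex of a cylinder, and the weak Harnack inequality converts it to this form.

**(T4) Interior and boundary Evans–Krylov estimates** [18, 30]; see also [10]. Suppose that $a$ is independent of $z$ and $b=f=0$. There is $\tau\in(0,1)$ such that bounded solutions $h\in W_{d+1,\mathrm{loc}}(Q_1)$ of $\mathcal H[h]=0$ satisfy $\|h\|_{C^{2,\tau}(Q_{1/2})}\le C\sup|h|$, in the parabolic Hölder norm. The same holds with $Q_1^+$ and $Q_{1/2}^+$ if $h$ vanishes continuously on $\{x_d=0\}$.

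**(T5) Linear theory.** The map $-\partial_t-\Delta:V_p(X)\to L^p(X)$ is an isomorphism. Fix $\alpha_0\in\mathcal A$ and set $L_0=-\partial_t-a(\cdot,\alpha_0):D^2-b(\cdot,\alpha_0)\cdot D$. Then

$$\|w\|_{W_p(X_k)}\le C\|L_0w\|_{L^p(X_k)}\qquad\forall w\in V_{p_*}(X_k).\tag{4.1}$$

This is classical in case (a). In case (b), Adolfsson [1] and Fromm [14] give $W^{2,p}$ solvability of Poisson's equation and the bound $\|D^2w\|_p\le C\|\Delta w\|_p$. This constant depends only on $d$ and $p$, because the weak-type $(1,1)$ argument uses only $\|D^2w\|_2\le\|\Delta w\|_2$ and the bound $C_d|x-y|^{1-d}$ for the gradient of the Green function. Maximal regularity for symmetric contraction semigroups [21] gives the result for the heat operator. Freezing the coefficients then gives (4.1) with an extra term $C\|w\|_p$. To remove it, extend the coefficients continuously to a fixed ball containing $\overline\Omega$, and compare $\pm w$ with the solution of $L_0\tilde w=|L_0w|\mathbf 1_{X_k}$ there.

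### 4.2 Compactness

**Lemma 4.1.** *Let $Z=I\times D$ be bounded and open, with $|\{x\in D:\operatorname{dist}(x,\partial D)<\delta\}|\le N\delta$ for all $\delta>0$. If $v\in W_{d+1,\mathrm{loc}}(Z)$ and $\mathcal P^+[v]\geq-K$, then for every $\eta>0$,*

$$\|D^2v\|_{L^1(Z)}\le\eta\|D^2v\|_{L^s(Z)}+C_\eta\big(\|v\|_{L^1(Z)}+K\big).$$

*The constant depends on $Z$ only through $N$, $|I|$ and $\operatorname{diam}D$.*

*Proof.* Put $A=\|v\|_{L^1(Z)}+K$ and let $Q_{4\rho}(t_0,x_0)\Subset Z$. By (T2) applied to $-v$, the function

$$\tilde v=v+C_\rho A+K(t_0+4\rho^2-t)$$

is nonnegative in $Q_{2\rho}(t_0,x_0)$. Moreover $\mathcal P^+[\tilde v]\geq0$, and the infimum of $\tilde v$ over $Q_\rho(t_0,x_0)$ is at most $C_\rho A$.

Choose measurable $\tilde a,\tilde b$ that attain $\mathcal P^+[\tilde v]$. Following Lin [25], replace $\tilde a$ by $\tilde a-\frac12\underline\nu D^2v/|D^2v|$ where $D^2v\ne0$. The resulting operator $L$ is uniformly parabolic, and $L\tilde v\geq\frac12\underline\nu|D^2v|$. By (T3),

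$$\big|\{|D^2v|>\lambda A\}\cap Q_\rho(t_0+2\rho^2,x_0)\big|\le C_\rho\lambda^{-\varepsilon_0}.$$

Finitely many such cylinders cover $Z$ up to a set of measure $C\rho$. Choosing $\rho$ small and then $\lambda$ large makes $|\{|D^2v|>\lambda A\}|$ as small as we wish. Hölder's inequality on this set completes the proof. ∎

**Lemma 4.2.** *Let $Q$ be an open cylinder over a ball. Let $\mathcal H_k$ be operators of the form $\mathcal H_0$ on $Q$, with the bounds of Assumption 2.1, whose coefficients satisfy $a_k(z,\alpha)\to a_\infty(\alpha)$ and $b_k\to0$ uniformly. Denote the limit operator by $\mathcal H_\infty$. Suppose that $v_k\in W_{d+1,\mathrm{loc}}(Q)$, that $v_k\rightharpoonup h$ in $W_s(Q)$, and that*

$$\mathcal H_k[v_k]\to0\ \text{ in }L^s(Q),\qquad\mathcal H_k[v_k]\geq-K_k,\qquad K_k\to0.$$

*Then $D^2v_k\to D^2h$ in $L^1_{\mathrm{loc}}(Q)$, and $h$ is a classical solution of $\mathcal H_\infty[h]=0$.*

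*Proof.* We have $v_k\to h$ in $L^1$. Passing to the weak limit for each $\alpha$ gives $\mathcal H_\infty[h]\le0$. Fix cylinders $Q''\Subset Q'\Subset Q$. Since $\mathcal H_\infty$ is convex and translation invariant, the mollifications $h_\varepsilon$ satisfy $\mathcal H_\infty[h_\varepsilon]\le0$ in $Q'$. For fixed $\varepsilon$, it follows that

$$\mathcal P^+[v_k-h_\varepsilon]\geq\mathcal H_k[v_k]-\mathcal H_k[h_\varepsilon]\geq-o(1)\quad\text{uniformly in }Q'\text{ as }k\to\infty.\tag{4.2}$$

Lemma 4.1 gives

$$\limsup_{k\to\infty}\|D^2(v_k-h_\varepsilon)\|_{L^1(Q')}\le C\eta+C_\eta\|h-h_\varepsilon\|_{L^1(Q')}.$$

Letting $\varepsilon\to0$ and then $\eta\to0$ proves the convergence of the Hessians.

Next, (4.2) and (T2) give

$$h_\varepsilon-v_k\le C\|h-h_\varepsilon\|_{L^1(Q')}+o(1)\quad\text{on }\overline{Q''}.\tag{4.3}$$

Let $\tilde h_\varepsilon\in W_{p_*}(Q'')$ solve $\mathcal H_\infty[\tilde h_\varepsilon]=0$ with $\tilde h_\varepsilon=h_\varepsilon$ on $\partial'Q''$. By comparison, $h_\varepsilon\le\tilde h_\varepsilon$. Also

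$$\mathcal P^-[\tilde h_\varepsilon-v_k]\le\mathcal H_k[\tilde h_\varepsilon]+K_k,$$

and the right-hand side tends to zero in $L^{d+1}(Q'')$. We apply (T1), with (4.3) on the boundary, and let $k\to\infty$:

$$h_\varepsilon\le\tilde h_\varepsilon\le h+C\|h-h_\varepsilon\|_{L^1(Q')}\quad\text{a.e. in }Q''.$$

Hence $\tilde h_\varepsilon\to h$ in $L^1(Q'')$. By (T2) and (T4), the functions $\tilde h_\varepsilon$ are locally bounded in $C^{2,\tau}$. So $h$ is a classical solution. ∎

### 4.3 The mean oscillation of the Hessian

In this subsection we consider the time-dependent case. Let $\mathcal O$ be any of the domains $\Omega_k$, and put

$$D_r(x)=\mathcal O\cap B_r(x),\qquad Z_r(t,x)=(t,t+r^2)\times D_r(x).$$

There are $c,r_0>0$ such that $|D_r(x)|\geq cr^d$ for $x\in\overline{\mathcal O}$ and $r\le r_0$. If $x\in\partial\mathcal O$, then $D_r(x)$ is also star-shaped with respect to a ball of radius $cr$. After scaling, Poincaré's inequality and Lemma 4.1 therefore hold on these sets with uniform constants.

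For $x\in\partial\mathcal O$ with inner unit normal $n$, define

$$\ell_x(y)=n\cdot(y-x),\qquad\beta(x,r)=r^{-1}\sup_{\partial\mathcal O\cap B_r(x)}|\ell_x|\le1 .$$

Let $u\in V_{p_*}((0,T)\times\mathcal O)$ satisfy $g:=\mathcal H_0[u]\geq-K$. For $t>T$, extend $u$ and $g$ by zero, and extend the coefficients by their values at $T$. Write $[\phi]_{s,Z}=(|Z|^{-1}\int_Z|\phi|^s)^{1/s}$. Let $\omega(Z)$ be the mean of $|D^2u-(D^2u)_Z|$ over $Z$, where $(D^2u)_Z$ is the mean of $D^2u$.

**Proposition 4.3.** *For every $\eta>0$ there are $\theta\in(0,1)$, $r_1>0$ and $C_\eta$, independent of $u$ and $\mathcal O$, with the following property. Let $z=(t,x)$ with $t\geq0$, let $r\le r_1$, and suppose that either $B_r(x)\subset\mathcal O$ or $x\in\partial\mathcal O$. Then, with $Z=Z_r(z)$,*

$$\omega(Z_{\theta r}(z))\le\eta[D^2u]_{s,Z}+C_\eta\big([g]_{s,Z}+[Du]_{s,Z}+K+e(z,r)\big).$$

*Here $e=0$ in the interior case, and $e(z,r)=r^{-2}\beta(x,r)[u]_{1,Z}$ in the boundary case.*

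*Proof.* We choose $\theta$ at the end, and the constants $C$ below do not depend on it. Suppose that the inequality fails along a sequence with $r_k\to0$ and $C_\eta=k$.

Rescale each cylinder parabolically to radius one, and call it $Z^k$. In the boundary case, rotate so that $n=e_d$. Normalize the rescaled functions $u_k$ by $[D^2u_k]_{s,Z^k}=1$. The mean oscillation of $D^2u_k$ on $Z^k\cap Q_\theta$ then exceeds $\eta$. It is also bounded in $k$, so the rescaled data satisfy

$$[g_k]_{s,Z^k}+r_k[Du_k]_{s,Z^k}+K_k+\beta_k[u_k]_{1,Z^k}\to0,\tag{4.4}$$

where $\beta_k=0$ in the interior case. Along a subsequence, the rescaled operators $\mathcal H_k$ converge as in Lemma 4.2, with drifts bounded by $b_0r_k$.

The equation bounds $\partial_tu_k$ in $L^s$. By Poincaré's inequality there are affine functions $\pi_k(x)$ with $\|u_k-\pi_k\|_{W_s(Z^k)}\le C$ for large $k$. By (4.4), $r_k|D\pi_k|\to0$. So subtracting from $u_k$ an affine function of slope at most $|D\pi_k|$ changes $\mathcal H_k[u_k]$ by a uniformly vanishing amount.

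*Interior case.* Apply Lemma 4.2 to a subsequence of $u_k-\pi_k$. By (T2) and (T4), the limit satisfies $\|h\|_{C^{2,\tau}(Q_{1/4})}\le C$.

*Boundary case, $\beta_k\not\to0$.* Along a subsequence, (4.4) gives $\|u_k\|_{L^1(Z^k)}\to0$. Lemma 4.1 then gives $\|D^2u_k\|_{L^1(Z^k)}\to0$. This contradicts the lower bound on the oscillation.

*Boundary case, $\beta_k\to0$.* Now $Q_1\cap\{x_d>\beta_k\}\subset Z^k\subset\{x_d>-\beta_k\}$. Put $\xi_k=\partial_d\pi_k$ and $v_k=u_k-\xi_kx_d$. Since $|\xi_k|\le C(1+[u_k]_{1,Z^k})$, we have $\delta_k:=|\xi_k|\beta_k\to0$. On the rescaled boundary of $\mathcal O$ we have $|v_k|\le\delta_k$, and $\partial_dv_k$ is bounded in $L^s$. Integration along vertical segments gives

$$\int_0^1\!\!\int_{|x'|<1/2}|v_k(t,x',x_d)|^s\,dx'dt\le C\delta_k^s+C(x_d+\beta_k)^{s-1},\qquad\beta_k<x_d<\tfrac12.\tag{4.5}$$

Thus the affine functions $\pi_k-\xi_kx_d$ are bounded, and $\|v_k\|_{W_s(Z^k)}\le C$.

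A subsequence converges weakly on compact subsets to some $h\in W_s(Q_1^+)$. By Lemma 4.2, $h$ is a classical solution in $Q_1^+$. By (4.5), it has zero trace on the flat part of $Q_{1/2}^+$. We claim that

$$|h|\le Cx_d\quad\text{in }Q_{1/4}^+.\tag{4.6}$$

For the lower bound, (T2) gives $-v_k-\delta_k\le C$ in $Z^k\cap Q_{1/2}$. The usual barrier for the half-space $\{x_d>-\beta_k\}$ improves this to $C(x_d+\beta_k)$ in $Z^k\cap Q_{1/4}$. Hence $h\geq-Cx_d$.

For the upper bound, put $L=-\partial_t-a_\infty(\alpha_0):D^2$, so that $Lh\le0$. Let $\varphi\in W_s$ solve $L\varphi=-\mathbf 1_{Q_1^+}Lh$ in $(0,1)\times\{x_d>0\}$ with zero lateral and terminal data. Then $\varphi\geq0$. The function $h+\varphi$ solves a homogeneous linear equation with constant coefficients, is bounded in $W_s$, and has zero trace on the flat part of $Q_{1/2}^+$. Therefore $h\le h+\varphi\le Cx_d$ in $Q_{1/4}^+$. This proves (4.6), and (T4) gives $\|h\|_{C^{2,\tau}(Q_{1/8}^+)}\le C$.

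In the first and third cases the Hessians converge locally in $L^1$ and are bounded in $L^s$. Their mean oscillations on $Z^k\cap Q_\theta$ therefore converge to that of $D^2h$, which is at most $C\theta^\tau$. Choosing $\theta<1/8$ with $C\theta^\tau<\eta$ gives a contradiction. ∎

## 5. Proof of the one-sided estimate

### 5.1 The a priori bound

Keep the setting of Section 4.3. With zero boundary data, let $w$ solve $L_0w=g^+$ in $(0,T)\times\mathcal O$, and let $\psi$ solve the stationary equation $\mathcal P^-[\psi]=1$ in $\mathcal O$. Comparison and (4.1) give

$$-K\psi\le u\le w,\qquad0\le\psi\le C,\qquad\|w\|_{W_p}\le C\|g\|_p.\tag{5.1}$$

Put $Y=(0,\infty)\times\mathcal O$. The next lemma controls the boundary term in Proposition 4.3.

**Lemma 5.1.** *There are a constant $N$ and a function $E\geq0$ on $Y$ such that*

$$e(z,r)\le C[E]_{1,Z_{Nr}(z)},\qquad\|E\|_{L^p(Y)}\le C\big(\|g\|_p+K+\|Du\|_p\big),$$

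*for all $z\in[0,T)\times\partial\mathcal O$ and all $r$ below a fixed radius.*

In case (a) we have $\beta(x,r)\le Cr$, so Poincaré's inequality allows $E=|Du|$. Case (b) is proved in Appendix A.

**Proposition 5.2.** *In both the stationary and the time-dependent case, if $u\in V_{p_*}(X_k)$ and $g=\mathcal H[u]\geq-K$, then (3.1) holds on $X_k$, with $C$ independent of $k$.*

*Proof.* By (2.1) we may assume that $f=0$. Consider first the time-dependent case.

With the parabolic distance, $Y$ is a space of homogeneous type of infinite measure, and its doubling constant is uniform in $k$. Each of its balls lies in a cylinder $Z_r$ of comparable measure, and conversely. Let $\mathcal M_s\phi(z)$ and $(D^2u)^\#(z)$ be the suprema of $[\phi]_{s,Z}$ and $\omega(Z)$ over the cylinders $Z$ containing $z$. The Hardy–Littlewood and Fefferman–Stein theorems, in the form given in [8], yield

$$\|\mathcal M_s\phi\|_p\le C\|\phi\|_p,\qquad\|D^2u\|_p\le C\|(D^2u)^\#\|_p.\tag{5.2}$$

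Fix $\eta>0$, take $\theta$ from Proposition 4.3, and consider a cylinder $Z_\rho(t',x')$ containing $z=(t,x)$. We may assume $t'<T$, since otherwise $u$ vanishes on it. There are three cases.

- If $\rho$ is small and $B_{\rho/\theta}(x')\subset\mathcal O$, we use the interior estimate.
- If $\rho$ is small and this inclusion fails, then $Z_\rho(t',x')\subset Z_{2\rho/\theta}(t',x_0)$ for some $x_0\in\partial\mathcal O$. Passing to the larger cylinder costs a factor $C\theta^{-d-2}$. We use the boundary estimate with $\eta\theta^{d+2}$ in place of $\eta$, followed by Lemma 5.1.
- If $\rho$ exceeds a threshold depending on $\eta$, then $|Z_\rho|\geq c_\eta(1+t)$, because $t<T+\rho^2$.

Together these give

$$(D^2u)^\#\le C\eta\,\mathcal M_s(D^2u)+C_\eta\mathcal M_s\big(|g|+|Du|+K\mathbf 1_{\{t<T+1\}}+E\big)+\frac{C_\eta\|D^2u\|_1}{1+t}.$$

Since $\|D^2u\|_p$ is finite, (5.2) with $\eta$ small yields

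$$\|D^2u\|_p\le C\big(\|g\|_p+K+\|Du\|_p+\|D^2u\|_1\big).$$

By interpolation and Lemma 4.1, the last two terms are at most $\varepsilon\|D^2u\|_p+C_\varepsilon(\|u\|_p+K)$. By (5.1), $\|u\|_p\le C(\|g\|_p+K)$. This bounds $D^2u$ and $Du$, and the equation bounds $\partial_tu$.

In the stationary case, the same comparison as in (5.1) gives $u\geq-CK$ and $\|u\|_p\le C(\|g\|_p+K)$. The function $v=(1-t)u$ on $(0,1)\times\Omega_k$ satisfies

$$\mathcal H_0[v]=u+(1-t)g\geq-CK.$$

The time-dependent estimate for $v$ completes the proof. ∎

### 5.2 The greatest solution

Suppose that $u_k\in V_p(X_k)$ have bounded norms. Extend these functions and their derivatives by zero. As in [28, Appendix A], a subsequence converges weakly to some $u\in V_p(X)$ and its derivatives. We call $u$ a weak limit of $(u_k)$.

*Proof of Theorem 3.1.* Let $R$ be the right-hand side of (3.1), with the constant of Proposition 5.2.

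*Step 1: dominating finitely many subsolutions.* Let $v^1,\dots,v^n\in S(g)$, with $n\geq0$. By (T5), there are $v_k^i\to v^i$ in $V_p$ with $(-\partial_t-\Delta)v_k^i\in C_c^\infty(X)$. Each $v_k^i$ is continuous on $\overline X$ and belongs to $W_{p_*}(X_j)$ for all $j$. After passing to a subsequence of the domains, $v_k^i\le1/k$ on $\partial'X_k$. Put

$$g_k=\max\{\min(g,k),\mathcal H[v_k^1],\dots,\mathcal H[v_k^n]\}.$$

Then $g_k\geq-K$, $g_k\in L^{p_*}(X_k)$, and $g_k\to g$ in $L^p(X)$.

Let $u_k\in V_{p_*}(X_k)$ solve $\mathcal H[u_k]=g_k$. By comparison, $u_k\geq v_k^i-1/k$. By Proposition 5.2, a weak limit $u$ exists. It satisfies $u\in S(g)$, $\|u\|_{W_p}\le R$, and $u\geq v^i$ for all $i$.

*Step 2: the greatest element.* By Step 1, $S(g)$ is nonempty, and the weakly compact sets

$$\{u\in S(g):u\geq v,\ \|u\|_{W_p}\le R\},\qquad v\in S(g),$$

have the finite intersection property. A point of their intersection is the greatest element $U(g)$, and it satisfies (3.1).

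*Step 3: the equation.* Suppose that $g_0=\min(g-\mathcal H[U(g)],1)\geq0$ is not zero. Let $\phi_k\in V_{p_*}(X_k)$ solve $\mathcal H_0[\phi_k]=g_0$. By comparison, $0\le\phi_k\le\phi_{k+1}$, and $\phi_k\ne0$ for large $k$. Proposition 5.2 gives a nonzero weak limit $\phi\geq0$ with $\mathcal H_0[\phi]\le g_0$. By (2.1), $U(g)+\phi\in S(g)$, which contradicts maximality.

*Step 4: bounded data.* Let $u$ be as in the last assertion of the theorem, and let $u_k\in V_{p_*}(X_k)$ solve $\mathcal H[u_k]=g$. By (T1), $|u-u_k|\le\sup_{\partial'X_k}|u|\to0$. So $u$ is the weak limit of $(u_k)$, and Proposition 5.2 gives (3.1). ∎

The next lemma takes the place of uniqueness for the HJB equation.

**Lemma 5.3.** *Let $g\in L^p(X)$ be bounded below, and let $G$ be nonnegative and nondegenerate. If $v\in S(g)$ and $v\neq U(g)$, then $\langle G,v\rangle<\langle G,U(g)\rangle$.*

*Proof.* Perform Step 1 with $v^1=v$ and $v^2=U(g)$. The weak limit must be $U(g)$. The functions $y_k=u_k-v_k^1+1/k$ satisfy $y_k\geq0$ and $\mathcal P^+[y_k]\geq0$ in $X_k$. They converge in $L^p_{\mathrm{loc}}$ to $y=U(g)-v$.

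For some $\delta>0$, the set $\{y>\delta\}$ meets a compact subset of $X$ in positive measure. In the time-dependent case, this compact set lies in $\{t>2t_0\}$ for some $t_0>0$. Choose $\phi$ as in the definition of nondegeneracy. The weak Harnack inequality, applied along a finite chain of cylinders, bounds $y_k$ below on $\operatorname{supp}\phi$ by a positive constant, uniformly for large $k$. Hence $y\geq c\phi$ with $c>0$, and $\langle G,y\rangle\geq c\langle G,\phi\rangle>0$. ∎

## 6. Existence and uniqueness of solutions of the MFG system

We first extend [28, Theorem 3.1] to the present spaces.

**Lemma 6.1.** *Let $(u,m)\in V_p\times L^q_+$. Then (2.2) holds for some measurable selection if and only if (2.3) holds.*

*Proof.* If (2.2) holds, test it with $v-u$ and use the subgradient inequality and $m\geq0$.

Conversely, the selections form a convex, weak-$*$ compact subset of $L^\infty$. So the left-hand sides of (2.2) form a convex, weak-$*$ compact set $\Sigma\subset V_p^*$. Insert $u+\varepsilon v$ in (2.3), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The directional derivative of $H$ is a maximum over $\partial H$, and it is attained by a measurable selection. Dominated convergence gives

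$$\langle G,v\rangle\le\max_{\Phi\in\Sigma}\langle\Phi,v\rangle\qquad\forall v\in V_p.$$

By the Hahn–Banach theorem, $G\in\Sigma$. ∎

### 6.1 Proof of existence

Convex duality and monotone operators are established tools for MFG; see [22, 6, 13]. Theorem 3.1 provides a dual optimizer that lies in $V_p$ and solves the HJB equation. Define

$$\mathcal C(m)=\sup_{v\in V_p}\{\langle G,v\rangle-(m,\mathcal H[v])\}\quad\text{for }m\in L^q_+,$$

and $\mathcal C=+\infty$ elsewhere in $L^q(X)$. This functional is convex and lower semicontinuous. Taking $v=0$ gives $\mathcal C(m)\geq-C\|m\|_q$.

**Lemma 6.2.** *If $g\in L^p(X)$ is bounded below, then*

$$\inf_{m\in L^q_+}\{(g,m)+\mathcal C(m)\}=\langle G,U(g)\rangle.$$

*Proof.* The choice $v=U(g)$ gives the inequality "$\geq$". For the converse, put $J=\langle G,U(g)\rangle$ and consider the convex set

$$\mathcal K=\{(g',j)\in L^p(X)\times\mathbb R:\ \mathcal H[v]\le g'\text{ and }j\le\langle G,v\rangle\text{ for some }v\in V_p\}.$$

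Suppose that $(g_k,j_k)\in\mathcal K$ converges to $(g,j)$. Since $G\geq0$, we have $j_k\le\langle G,U(\max(g_k,g))\rangle$. The functions $\max(g_k,g)$ have a common lower bound and converge to $g$ in $L^p$. By (3.1), a subsequence of $U(\max(g_k,g))$ converges weakly in $V_p$ to an element of $S(g)$. Hence $j\le J$.

So for $\varepsilon>0$, the point $(g,J+\varepsilon)$ is not in $\overline{\mathcal K}$. Separation gives $m\in L^q(X)$ and $\lambda\in\mathbb R$ with

$$\lambda j-(m,g')<\lambda(J+\varepsilon)-(m,g)\qquad\forall(g',j)\in\mathcal K.$$

Since $(g,J)\in\mathcal K$, we have $\lambda>0$, and we normalize $\lambda=1$. Since $g'$ can be increased freely, $m\geq0$. Taking $(g',j)=(\mathcal H[v],\langle G,v\rangle)$ and the supremum over $v$ gives $\mathcal C(m)+(g,m)\le J+\varepsilon$. ∎

*Proof of Theorem 3.2.* By Lemma 6.2 with $g=0$, there is $m_*$ with $\mathcal C(m_*)<\infty$. Assumption 2.2 implies that $F$ is bounded and pseudomonotone, and that

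$$\frac{(F[m],m-m_*)+\mathcal C(m)}{\|m\|_q}\to\infty\quad\text{as }\|m\|_q\to\infty.$$

For a proper convex lower semicontinuous $\mathcal C$ on a reflexive space, these are the hypotheses of Brezis' theorem on variational inequalities [26, Chapter 2, Theorem 8.5]. It gives $m\in L^q_+$ such that

$$(F[m],\tilde m-m)+\mathcal C(\tilde m)-\mathcal C(m)\geq0\qquad\forall\tilde m\in L^q(X).$$

Thus $m$ attains the infimum in Lemma 6.2 for $g=F[m]$. Put $u=U(F[m])$. Then $\mathcal H[u]=F[m]$ and

$$\mathcal C(m)=\langle G,u\rangle-(m,\mathcal H[u]).$$

By the definition of $\mathcal C$, this is (2.3). Lemma 6.1 gives (2.2). ∎

### 6.2 Proof of uniqueness

*Proof of Theorem 3.3.* The first assertion follows from the Lasry–Lions argument, in the form of [28, Lemma 3.5]. Given two solutions, test the inequality (2.3) for each with the other value function, and add. This gives $(F[m_1]-F[m_2],m_1-m_2)\le0$, so $m_1=m_2$.

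For the second assertion, let $(u,m)$ be a solution and take $v=U(F[m])$ in (2.3). The right-hand side vanishes, so $\langle G,U(F[m])\rangle\le\langle G,u\rangle$. Since $u\in S(F[m])$, Lemma 5.3 gives $u=U(F[m])$. ∎

## Conclusion

For right-hand sides bounded below, uniformly elliptic and parabolic HJB equations with continuous coefficients admit second-derivative estimates in the same range of exponents as the Laplacian on general $C^{1,1}$ and convex domains. For the coercive couplings of Assumption 2.2, this makes the Cordes condition unnecessary in the MFG system. When the source is nondegenerate, the KFP equation selects the greatest of the possibly many solutions of the HJB equation.

The optimality expressed by Lemma 6.2 concerns deviations whose densities lie in $L^q$. We have not determined whether a player could gain from a control with a less integrable density. Degenerate diffusions and terminal costs depending on $m$ are also not treated.

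## Appendix A. The boundary term on convex domains

We prove Lemma 5.1 in case (b). By (5.1), $|u|\le w+K\psi$, where $w$ is extended by zero for $t>T$. We show, for $x_0\in\partial\mathcal O$ and small $r$, that

$$r^{-2}\beta(x_0,r)\,[v]_{1,D_r(x_0)}\le C[D^2v]_{1,D_{Nr}(x_0)}\qquad\forall v\in W^{2,1}(\mathcal O)\cap W_0^{1,1}(\mathcal O),\tag{A.1}$$

and that there is $E_0\geq0$ with

$$r^{-2}\beta(x_0,r)\sup_{D_r(x_0)}\psi\le C[E_0]_{1,D_r(x_0)},\qquad\|E_0\|_{L^2(\mathcal O)}\le C.\tag{A.2}$$

Applying (A.1) to $w(t,\cdot)$, and using $p\le2$, then proves the lemma with $E=|D^2w|+KE_0\mathbf 1_{\{t<T+1\}}$.

**Step 1: geometry and proof of (A.1).** Rescale to $x_0=0$ and $r=1$. In suitable coordinates, $\partial\mathcal O$ is locally the graph of a convex function $\phi$ with $\phi(0)=0$ and uniformly bounded gradient. Let $B'_\rho$ denote balls in $\mathbb R^{d-1}$, and choose $N$ so that the graph over $B_2'$ lies in $B_N$.

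On this graph, $\ell_{x_0}$ is comparable to $\tilde\phi=\phi-D\phi(0)\cdot x'$. A convex function and its gradient are bounded on $B_1'$ by a multiple of its $L^1$ norm on $B_2'$. Therefore

$$\beta(0,1)\le\sup_{B_1'}\tilde\phi\le C\|\phi-\pi\|_{L^1(B_2')}\quad\text{for every affine }\pi(x').\tag{A.3}$$

Put $A=\|D^2v\|_{L^1(D_N)}$. By Poincaré's inequality, some affine function $\xi x_d-\pi(x')$ is within $CA$ of $v$ in $W^{1,1}(D_N)$. Taking traces gives $\|\xi\phi-\pi\|_{L^1(B_2')}\le CA$. Hence $[v]_{1,D_1}\le C(|\xi|+A)$, and (A.3) gives $|\xi|\beta(0,1)\le CA$. This proves (A.1).

Let $\mu$ be surface measure on $\partial\mathcal O$ weighted by the mean curvature. In graph coordinates it is comparable to $\Delta\phi\,dx'$, and $|D^2\phi|\le\Delta\phi$. At a general small scale $r$, we have

$$\beta(x_0,r)\le Cr^{2-d}\mu(B_{Nr}(x_0)),\qquad r^{2-d}\mu(B_r(x_0))\le C\beta(x_0,Nr).\tag{A.4}$$

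The first inequality follows from (A.3) and Poincaré's inequality. The second follows by integrating $\Delta\tilde\phi$ against a cutoff function. In particular, $\mu(\partial\mathcal O)\le C$.

**Step 2: decay of the slope of $\psi$.** This step is close to arguments of Li & Wang [23] and Apushkinskaya & Nazarov [3]. Write $\ell=\ell_{x_0}$, which is positive in $\mathcal O$, and put

$$\sigma(x_0,r)=\sigma(r)=\sup_{D_r(x_0)}\psi/\ell.$$

Comparison with $C(1-e^{-C'\ell})$ gives $\sigma\le C$. We claim that, with $\beta=\beta(x_0,r/4)$,

$$\sigma(r/4)\le(1-c\beta)\,\sigma(r)+Cr.\tag{A.5}$$

Put $\Psi=\sigma(r)\ell+C_1\ell(2r-\ell)-\psi$. For $C_1$ large and $r$ small, we have $\Psi\geq0$ and $\mathcal P^+[\Psi]\geq0$ in $D_r(x_0)$. Also $\Psi\geq\sigma(r)\ell$ on $\partial\mathcal O\cap B_r(x_0)$.

Choose $x_1\in\partial\mathcal O\cap\overline B_{r/4}(x_0)$ with $\ell(x_1)=\beta r/4$. By convexity, $\tilde\phi\geq\tilde\phi(x_1')$ on a half-space through $x_1'$. So there is $x_2\in\partial\mathcal O\cap B_{r/2}(x_0)$ such that

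$$\Psi\geq M:=\sigma(r)\beta r/4\quad\text{on }\partial\mathcal O\cap B_{cr}(x_2).$$

A barrier in the supporting half-space at $x_2$ gives $\Psi\geq M/2$ in $D_{c'r}(x_2)$. This set contains a ball $B^*$ of radius $c''r$ together with its double.

Let $\zeta$ solve $\mathcal P^+[\zeta]=0$ in $(B_r(x_0)\cap\{\ell>0\})\setminus\overline{B^*}$, with $\zeta=1$ on $\overline{B^*}$ and $\zeta=0$ on the boundary of the half-ball. A barrier gives $\zeta\le C\ell/r$. The Harnack inequality and Hopf's barrier give $\zeta\geq c\ell/r$ in $B_{r/4}(x_0)\cap\{\ell>0\}$.

Since $\beta\le1$, we have $\Psi\geq cM\zeta$ on $\overline{B^*}$ and on $\partial D_r(x_0)$, for a small constant $c$. By comparison this holds throughout $D_r(x_0)$. Thus $\Psi\geq c\,\sigma(r)\beta\ell$ in $D_{r/4}(x_0)$, which is (A.5).

Integrate (A.5) against $dr/r$. The terms $\sigma(r)-\sigma(r/4)$ telescope, so for a fixed $r_2>0$,

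$$\int_0^{r_2}\beta(x_0,r)\,\sigma(x_0,r)\,\frac{dr}r\le C\qquad\forall x_0\in\partial\mathcal O.\tag{A.6}$$

**Step 3: proof of (A.2).** For $x\in\overline{\mathcal O}$, put

$$\Gamma(x,r)=r^{1-d}\mu(B_r(x))\sup_{D_r(x)}\psi,\qquad\delta(x)=\operatorname{dist}(x,\partial\mathcal O).$$

For $y\in\partial\mathcal O$ and small $r$, (A.4) gives $\Gamma(y,r)\le C\beta(y,Nr)\sigma(y,Nr)$. For all other $r$ we have $\Gamma(y,r)\le Cr^{1-d}$. By (A.6),

$$\int_0^\infty\Gamma(y,r)\,\frac{dr}r\le C\qquad\forall y\in\partial\mathcal O.\tag{A.7}$$

Define $E_0(x)=\Gamma(x,N_1\delta(x))/\delta(x)$ for a large constant $N_1$. The set $D_r(x_0)$ contains a ball of radius $cr$ on which $cr\le\delta\le r$. For $x$ in that ball, $B_{N_1\delta(x)}(x)\supset B_{Nr}(x_0)$. The first inequality in (A.4) now gives the first inequality in (A.2).

Since $\psi\le C\delta$, we have $\Gamma(x,N_1\delta)\le C\delta^{2-d}\mu(B_{N_1\delta}(x))$, where $\delta=\delta(x)$. We use this for one factor of $E_0^2$ and apply Fubini's theorem:

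$$\int_{\mathcal O}E_0^2\,dx\le C\int_{\partial\mathcal O}\int_{\{x\in\mathcal O:\,|x-y|<N_1\delta(x)\}}\frac{\Gamma(x,N_1\delta(x))}{\delta(x)^d}\,dx\,d\mu(y).$$

In the inner integral, $\delta(x)\le|x-y|<N_1\delta(x)$. So the integrand is at most $C|x-y|^{-d}\,\Gamma(y,(N_1+1)|x-y|)$. Polar coordinates and (A.7) bound the inner integral by a constant. Since $\mu(\partial\mathcal O)\le C$, this proves (A.2) and Lemma 5.1. ∎
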